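\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SG}{\mathrm{SG}}
\newcommand{\JS}{\mathrm{JS}}
\tcbset{colback=gray!5!white,colframe=gray!75!black}

\title{A Short Proof of the Dominance of Stein Shrinkage\\
under Sub-Gaussian Attacks, with the Exact Noise Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batch normalization (BN) estimates many means and variances at once, which
makes it a candidate for Stein shrinkage. Ivolgina, Fletcher and Vemuri state
that in dimension $p\ge3$ the James--Stein (JS) estimator still dominates the
observation after independent sub-Gaussian noise, with variance proxy
$2\varepsilon^2$, is added to a Gaussian vector. Their discussion asks that
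$\varepsilon$ be small, but their theorem places no restriction on it. The
unrestricted statement is false. We show that the theorem holds exactly when
$\varepsilon^2\le(p-2)/4$. The proof takes about a page of calculus. It bounds
the relevant conditional expectation by a positive mixture of exponentials plus
a mean-zero term, and then applies the definition of sub-Gaussianity once.
The companion theorem on variances is also false as stated, and we give a short
proof of a corrected version.
\end{abstract}

\noindent\textbf{Keywords:} James--Stein estimator, Dominance, Batch
normalization, Sub-Gaussian noise, Mills ratio

\section{Introduction}

Many deep networks standardize their feature maps by batch normalization (BN),
which uses a sample mean and a sample variance for each channel \citep{IS15}.
\citet{KK24} proposed replacing these statistics by James--Stein (JS)
estimates. \citet{IFV25} asked whether the advantage of shrinkage survives an
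adversarial attack, modeled as additive sub-Gaussian noise with variance proxy
$2\varepsilon^2$. Their main result, Theorem~1 of that paper, asserts that for
the mean it does. The text before the theorem requires a sufficiently small
proxy without quantifying this, and the theorem itself omits the requirement.

Some requirement is needed, since the statement for arbitrary $\varepsilon$ has
a two-point counterexample. The argument given for it also fails for small
$\varepsilon$, because one step applies Jensen's inequality in the wrong
direction. We know of no other proof.
\emph{Our aim is a short, elementary proof that covers every dimension
$p\ge3$, every mean vector and every sub-Gaussian law, at every noise level for
which the statement is true.}

\subsection{Background on the JS-estimator}

The risk of an estimator $\hat\theta$ of $\theta\in\mathbb{R}^p$ is
$R(\hat\theta,\theta)=\E\|\hat\theta-\theta\|^2$. We say that one estimator
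\emph{strictly dominates} another if its risk is smaller at every $\theta$.
\citet{JS61} proved that $(1-(p-2)/\|X\|^2)X$ strictly dominates
$X\sim\mathcal N_p(\theta,I_p)$ when $p\ge3$.

The phenomenon was later established for general location families
\citep{Brown66}, for Gaussian errors with other covariance matrices
\citep{Bock75}, for Gamma scale parameters \citep{DG86} and for sign-invariant
errors \citep{Xu97}. The closest general result is Theorem~3.1 of
\citet{FGRS22}. It concerns an observation $Z$ with $\E\|Z\|^{-2}<\infty$ whose
error has a Stein kernel between $\alpha_-I_p$ and $\alpha_+I_p$, and shows
that $(1-b/\|Z\|^2)Z$ improves on $Z$ for $0<b<2p\alpha_--4\alpha_+$. In the
present problem we are given neither symmetry nor a bounded Stein kernel, only
a bound on a moment generating function.

Our tools are classical. Writing an inverse moment as an integral of a Laplace
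transform is standard \citep{CDFP81}, and the two Gaussian expectations that we
obtain this way are integral forms of the Poisson series behind the calculation
of \citet{JS61}. The use of the Mills ratio as a majorant was suggested by the
inequality of \citet{Gordon41}, that it exceeds $x/(1+x^2)$. We carry out the
comparison with the integrating factor of Stein's equation \citep{Stein72}.
Integrating an exponential bound over its parameter is the method of mixtures
\citep{Robbins70}. Every fact needed for the main theorem is derived below.

\subsection{Relevance of the Noise Threshold to BN}

In BN the dimension $p$ is the number of channels. The threshold
$\varepsilon^2\le(p-2)/4$ therefore says that wider layers tolerate more noise.
It also says that a layer of fixed width does not tolerate all noise: a large
enough perturbation along the mean vector makes shrinkage harmful.

Section~\ref{sec:bn} fixes the estimators. Section~\ref{sec:dom} states the
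theorems and outlines their proofs, which are given in full in
Appendix~\ref{app}. Section~\ref{sec:ex} works out two examples, and
Section~\ref{sec:conc} concludes.

\section{The Shrinkage Estimators Used in BN}\label{sec:bn}

Suppose that each of $p$ channels supplies $n\ge2$ observations, that all
observations are independent, and that those in channel $i$ are
$\mathcal N(\mu_i,\sigma_i^2)$ in the absence of an attack.

For the means, take a common known variance and rescale the vector of sample
means so that its law is $\mathcal N_p(\theta,I_p)$. Let $Z$ denote this vector
as actually observed. For the variances, let $S_i$ be the observed sample
variance of channel $i$, with divisor $n$. Without an attack, $S_i$ has the
Gamma law with shape $\alpha=(n-1)/2$ and scale $\beta_i=2\sigma_i^2/n$. The
targets are $\theta$ and $\beta=(\beta_1,\dots,\beta_p)$.

\begin{tcolorbox}[title=Naive and Shrinkage Estimators]
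\begin{align*}
\hat\theta^0&=Z, &
\hat\theta^{\JS}&=\Bigl(1-\frac{p-2}{\|Z\|^2}\Bigr)Z,\\
\hat\beta^0_i&=\frac{S_i}{\alpha+1}, &
\hat\beta^{\JS}_i&=\hat\beta^0_i+cV,\qquad V=(S_1\cdots S_p)^{1/p}.
\end{align*}
\end{tcolorbox}

The shift by a multiple of the geometric mean $V$ is due to \citet{DG86}.

\section{Dominance of Stein Shrinkage under Sub-Gaussian Attacks}
\label{sec:dom}

As in \citet{IFV25}, the notation $Y\sim\SG(2\varepsilon^2)$ means that
$\E Y=0$ and
\begin{equation}\label{eq:sg}
\E e^{\lambda\langle v,Y\rangle}\le e^{\varepsilon^2\lambda^2}
\qquad\text{for all real $\lambda$ and all unit vectors $v$.}
\end{equation}
The coordinates of $Y$ may be dependent, asymmetric or discrete.

\subsection{Dominance for Normally Distributed Random Variables}

Our main result is Theorem~1 of \citet{IFV25}, with its exact range of
validity.

\begin{tcolorbox}[title=The Exact Dominance Threshold for the Gaussian Model]
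\begin{theorem}\label{thm:mean}
Let $p\ge3$ and $Z=X+Y$, where $X\sim\mathcal N_p(\theta,I_p)$ and
$Y\sim\SG(2\varepsilon^2)$ are independent.
\begin{enumerate}
\item[(a)] If $\varepsilon^2\le(p-2)/4$, then
\[
R(\hat\theta^{\JS},\theta)<R(\hat\theta^0,\theta)
\qquad\text{for every }\theta\in\mathbb{R}^p.
\]
\item[(b)] If $\varepsilon^2>(p-2)/4$, then there are a two-point
$Y\sim\SG(2\varepsilon^2)$ and a $\theta$ for which
$R(\hat\theta^{\JS},\theta)>R(\hat\theta^0,\theta)$.
\end{enumerate}
\end{theorem}
\end{tcolorbox}

If $X$ has known covariance $\sigma^2I_p$, scaling gives the shrinkage constant
$(p-2)\sigma^2$ and the threshold $\varepsilon^2\le(p-2)\sigma^2/4$.

\begin{proof}[Sketch of the Proof]
Put $k=p-2$. Expanding the square, as \citet{IFV25} also do, gives
\begin{equation}\label{eq:J}
R(\hat\theta^{\JS},\theta)-R(\hat\theta^0,\theta)=k\,(\E T-2),
\qquad T=\frac{2\langle\theta,Z\rangle+k}{\|Z\|^2}.
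\end{equation}
Let $t=\|\theta\|>0$, and let $m$ be the component of $\theta+Y$ along
$\theta$. A comparison with the Mills ratio yields the pointwise bound
\[
\E[T\mid Y]<\int_0^\infty(2t+k\lambda)\,e^{-\lambda m-k\lambda^2/2}\,d\lambda
+\text{const}\cdot(m-t).
\]
The last term has mean zero. By \eqref{eq:sg} and $\varepsilon^2\le k/4$, the
integral has mean at most
$\int_0^\infty(2t+k\lambda)e^{-\lambda t-k\lambda^2/4}\,d\lambda=2$.
For (b), a random sign of size $\sqrt2\,\varepsilon$ along $\theta$ gives
$\E T=2+(4\varepsilon^2-k+o(1))/t^2$ as $t\to\infty$.
\end{proof}

\begin{remark}
To bound $\E T$, the appendix of \citet{IFV25} uses
$\E\|Z\|^{-4}\le1/\E\|Z\|^4$. Jensen's inequality gives the strict reverse,
even when $Y=0$, and for $p=3,4$ the left side is infinite.
\end{remark}

\subsection{Dominance for Gamma Distributed Random Variables}

Theorem~3 of \citet{IFV25} asserts that
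$R(\hat\beta^{\JS},\beta)<R(\hat\beta^0,\beta)$ for a set of constants $c$ that
depends only on $\alpha$ and $p$. Part (b) below shows that no constant has
this property. Part (a) recovers the improvement when the noise is small
relative to the channel variances.

\begin{tcolorbox}[title=A Corrected Statement for the Gamma Model]
\begin{theorem}\label{thm:var}
Let $p,n\ge2$ and $Z_{ij}=X_{ij}+Y_{ij}$ for $i\le p$, $j\le n$, where all
$X_{ij}\sim\mathcal N(\mu_i,\sigma_i^2)$ and $Y_{ij}\sim\SG(2\varepsilon^2)$
are independent. Put $\eta=2\varepsilon^2/\min_i\sigma_i^2$.
\begin{enumerate}
\item[(a)] We have $R(\hat\beta^{\JS},\beta)<R(\hat\beta^0,\beta)$ whenever
\[
0<c<\frac{2p}{(\alpha p+1)(1+\eta+16\eta^2/p)}-\frac{2}{\alpha+1}.
\]
\item[(b)] If the $\sigma_i$ are equal and $\eta\ge(p-1)/(\alpha p+1)$, then
for every real $c$ some such noise gives
$R(\hat\beta^{\JS},\beta)\ge R(\hat\beta^0,\beta)$.
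\end{enumerate}
\end{theorem}
\end{tcolorbox}

\begin{remark}
At $\eta=0$ the interval in (a) is the interior of the classical interval of
\citet{DG86}. It is nonempty when $\eta+16\eta^2/p<(p-1)/(\alpha p+1)$, which
matches (b) up to the quadratic term. We do not claim that this term is
optimal.
\end{remark}

\begin{proof}[Sketch of the Proof]
The risk difference is a quadratic in $c$. Its linear coefficient is governed
by the ratios $\rho_i=\E S_i^{1+1/p}/(\beta_i\E S_i^{1/p})$, and it is negative
when all $\rho_i<\alpha+1$. The Poisson representation of the noncentral
chi-squared law bounds $\rho_i$ from above, which gives (a). For Gaussian
noise $\rho_i$ is explicit, which gives (b).
\end{proof}

\section{Examples}\label{sec:ex}

Both examples use the formulas of Appendix~\ref{app}.

\subsection{A Counterexample in Dimension Four}

Take $p=4$, $\theta=5e_1$, and $Y=\pm2e_1$ with equal probabilities, so that
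$\varepsilon^2=2$. Here $k=2$, and the function $f$ in \eqref{eq:fg} is
$f(a)=(1-e^{-a^2/2})/a^2<a^{-2}$. Averaging \eqref{eq:exact} over
$m\in\{3,7\}$ gives
\[
\E T>\frac{50}{21}-\frac{7}{27}-\frac{3}{343}>2.11.
\]
Thus $R(\hat\theta^0,\theta)=8$, whereas $R(\hat\theta^{\JS},\theta)>8.22$.

\subsection{Noise with Independent Coordinates}

Assuming i.i.d.\ coordinates does not remove the need for a threshold. Let the
coordinates of $Y$ be independent and uniform on $\{-s,s\}$, so that
$Y\sim\SG(s^2)$, and let $\theta=(s+p^{-1/2})(1,\dots,1)$. By
\eqref{eq:parts} and \eqref{eq:cond},
\[
\E[T\mid Y]=1+(\|\theta\|^2-\|Y\|^2)\,g(\|\theta+Y\|)
=1+(2s\sqrt p+1)\,g(\|\theta+Y\|).
\]
The function $g$ is positive, and $\|\theta+Y\|=1$ when all signs are negative.
Hence $\E T\ge1+(2s\sqrt p+1)2^{-p}g(1)$, which exceeds $2$ for large $s$.

\section{Discussion and Conclusion}\label{sec:conc}

Hypothesis \eqref{eq:sg} controls positive mixtures of exponentials of a linear
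function of $Y$. The proof of Theorem~\ref{thm:mean} is short because one such
mixture, plus a linear term, lies above $\E[T\mid Y]$ and loses nothing in the
threshold. It needs no moment estimates, concentration inequalities, truncation
or Stein kernels, and it treats all $p\ge3$ and all $\theta\ne0$ at once. It
does not invoke the classical JS theorem, which is the case $\varepsilon=0$.
The same lines determine all valid shrinkage constants
(Remark~\ref{rem:b}).

Like the theorem it corrects, Theorem~\ref{thm:mean} assumes a known variance
and noise independent of the data. It does not cover a plug-in variance or an
attack computed from the input.

\appendix
\section{Detailed Proofs}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Put $k=p-2\ge1$. Write $\theta=tv$ with $t\ge0$ and $\|v\|=1$, and set
$m=t+\langle v,Y\rangle$.

\medskip\noindent\textbf{Step 1: averaging over $X$.}
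For $a\ge0$ define
\begin{equation}\label{eq:fg}
f(a)=\frac12\int_0^1(1-u)^{k/2-1}e^{-ua^2/2}\,du,\qquad
g(a)=\frac12\int_0^1(1-u)^{k/2}e^{-ua^2/2}\,du.
\end{equation}
The integrands show that $f$, $g$ and $f-g$ are positive and decreasing, and
that $f'(a)=-a(f-g)(a)$. Integration by parts gives
\begin{equation}\label{eq:parts}
kf(a)+a^2g(a)=1.
\end{equation}
For $N\sim\mathcal N_p(\mu,I_p)$ we have
\[
\E\|N\|^{-2}=f(\|\mu\|),\qquad \E\bigl[N\|N\|^{-2}\bigr]=\mu\,g(\|\mu\|).
\]
To see this, write $\|z\|^{-2}=\frac12\int_0^\infty e^{-\tau\|z\|^2/2}d\tau$
and substitute $u=\tau/(1+\tau)$, so that $d\tau=(1-u)^{-2}du$. On completing
the square, $e^{-\tau\|z\|^2/2}$ times the density of $N$ becomes
$(1-u)^{p/2}e^{-u\|\mu\|^2/2}$ times the density of
$\mathcal N_p((1-u)\mu,(1-u)I_p)$. Both formulas follow by Fubini's theorem.

Apply them conditionally on $Y$, with $\mu=\theta+Y$. Then
$\E\|Z\|^{-2}\le1/k$, so both risks are finite and \eqref{eq:J} is valid.
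Moreover,
\begin{equation}\label{eq:cond}
\E[T\mid Y]=2tm\,g(\|\theta+Y\|)+kf(\|\theta+Y\|).
\end{equation}
If $t=0$ this is at most $1$ and (a) follows, so assume $t>0$. Define
$h(x)=xg(x)$ for $x\ge0$ and $h(x)=0$ for $x<0$. Then
\begin{equation}\label{eq:oned}
\E[T\mid Y]\le1+(2t-m)h(m).
\end{equation}
For $m\ge0$ this follows from $\|\theta+Y\|\ge m$, the monotonicity of $f$ and
$g$, and \eqref{eq:parts}. For $m<0$ it follows from $kf\le1$.

\medskip\noindent\textbf{Step 2: comparison with the Mills ratio.}
For real $x$ let
\[
w_x(\lambda)=e^{-\lambda x-k\lambda^2/2},\qquad
M(x)=\int_0^\infty w_x(\lambda)\,d\lambda.
\]
\emph{We claim that $D=M-h$ is positive and decreasing on $\mathbb{R}$.} This
is clear on $(-\infty,0]$, where $D=M$. For $a>0$, differentiating $kf+ah=1$
gives $h'=k(f-g)-g$, and therefore
\[
ah(a)-kh'(a)=1-q(a),\qquad\text{where } q=k(k+1)(f-g).
\]
For $x\ge0$ this says that
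$-\frac{d}{d\lambda}\bigl[h(x+k\lambda)w_x(\lambda)\bigr]
=\bigl(1-q(x+k\lambda)\bigr)w_x(\lambda)$.
Integrate over $\lambda>0$. The boundary term at infinity vanishes because $g$
is bounded, and we obtain
\[
D(x)=\int_0^\infty q(x+k\lambda)\,w_x(\lambda)\,d\lambda\qquad(x\ge0).
\]
Both factors of the integrand are positive and decreasing in $x$, which proves
the claim.

\medskip\noindent\textbf{Step 3: averaging over $Y$.}
By the claim,
\[
(2t-m)D(m)>(t-m)D(m)\ge(t-m)D(t).
\]
Substitute $h=M-D$ and $1=\int_0^\infty(m+k\lambda)w_m(\lambda)\,d\lambda$ into
\eqref{eq:oned} to get
\begin{equation}\label{eq:major}
\E[T\mid Y]<\int_0^\infty(2t+k\lambda)\,w_m(\lambda)\,d\lambda+(m-t)D(t).
\end{equation}
Now $\E m=t$, and \eqref{eq:sg} with $\varepsilon^2\le k/4$ gives
$\E w_m(\lambda)\le e^{-\lambda t-k\lambda^2/4}$. By Tonelli's theorem,
\[
\E T<\int_0^\infty(2t+k\lambda)\,e^{-\lambda t-k\lambda^2/4}\,d\lambda=2.
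\]
With \eqref{eq:J}, this proves (a).

\medskip\noindent\textbf{Sharpness.}
Let $Y=\pm sv$ with equal probabilities, where $s=\sqrt2\,\varepsilon$. Then
\eqref{eq:sg} holds because $\cosh x\le e^{x^2/2}$. For $t>s$ we have
$\|\theta+Y\|=m=t\pm s$, so \eqref{eq:parts} and \eqref{eq:cond} give
\begin{equation}\label{eq:exact}
\E[T\mid Y]=\frac{2t}{m}-\Bigl(\frac{2t}{m}-1\Bigr)kf(m).
\end{equation}
As $a\to\infty$, the probability density $\frac{a^2}{2}e^{-ua^2/2}$ on $u>0$
concentrates at $0$, so $a^2f(a)\to1$ by \eqref{eq:fg}. Hence, as $t\to\infty$,
\[
\E T=\frac{2t^2}{t^2-s^2}-\frac{k+o(1)}{t^2}
=2+\frac{4\varepsilon^2-k+o(1)}{t^2}.
\]
If $4\varepsilon^2>k$, this exceeds $2$ for large $t$, which proves (b).
\end{proof}

\begin{remark}\label{rem:b}
Let $\varepsilon,b>0$. The estimator $(1-b/\|Z\|^2)Z$ strictly dominates $Z$
for every $Y\sim\SG(2\varepsilon^2)$ if and only if
$b\le2(p-2)-4\varepsilon^2$. To see this, replace $k$ by $b$ in \eqref{eq:J}
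and \eqref{eq:cond}, and put $\nu=b/k$. Under the stated condition $\nu<2$.
The bound \eqref{eq:oned} becomes $\nu+(2t-\nu m)h(m)$, and \eqref{eq:major}
becomes $\int_0^\infty(2t+b\lambda)w_m(\lambda)\,d\lambda+\nu(m-t)D(t)$. This
has mean at most $2$, because $k/2-\varepsilon^2\ge b/4$. Conversely, the
two-point noise gives $\E T=2+(b+4\varepsilon^2-2k+o(1))/t^2$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Put $r=1/p$ and $\rho_i=\E S_i^{1+r}/(\beta_i\E S_i^r)$. Independence of the
channels gives $\E[S_iV]=\rho_i\beta_i\E V$. Expanding the square therefore
gives
\begin{equation}\label{eq:vardiff}
R(\hat\beta^{\JS},\beta)-R(\hat\beta^0,\beta)
=2c\sum_{i=1}^p\Bigl(\frac1{\alpha+1}-\frac1{\rho_i}\Bigr)\E[S_iV]
+pc^2\,\E V^2.
\end{equation}

\noindent\textbf{Part (a).}
Fix $i$. Let $U_1,\dots,U_{2\alpha}$ be the inner products of
$(Y_{i1},\dots,Y_{in})$ with an orthonormal basis of $(1,\dots,1)^\perp$, and
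put $\Lambda=\sum_lU_l^2/(2\sigma_i^2)$. By independence, each $U_l$ is
$\SG(2\varepsilon^2)$. Expanding \eqref{eq:sg} at $\lambda=0$ gives
$\E U_l^2\le2\varepsilon^2$, and integrating the Chernoff bound
$\mathbb P(|U_l|>x)\le2e^{-x^2/(4\varepsilon^2)}$ gives
$\E U_l^4\le64\varepsilon^4$. Hence $\E\Lambda\le\alpha\eta$ and, by
Cauchy--Schwarz, $\E\Lambda^2\le16\alpha^2\eta^2$.

Given $Y$, the variable $2S_i/\beta_i$ is noncentral chi-squared with $2\alpha$
degrees of freedom and noncentrality $2\Lambda$. Equivalently, $S_i/\beta_i$ is
a unit-scale Gamma variable of shape $\alpha+K$, where $K$ is Poisson with mean
$\Lambda$. With $\gamma_j=\Gamma(\alpha+j+r)/\Gamma(\alpha+j)$, it follows that
\[
\rho_i=\alpha+r+\frac{\E[K\gamma_K]}{\E\gamma_K}.
\]
Since $\gamma_{j+1}/\gamma_j=1+r/(\alpha+j)$ and $r\le1$, induction gives
$1\le\gamma_j/\gamma_0\le1+rj/\alpha$. Using $\E K=\E\Lambda$ and
$\E K^2=\E\Lambda+\E\Lambda^2$, we obtain
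\[
\rho_i\le\alpha+r+\Bigl(1+\frac r\alpha\Bigr)\E\Lambda+\frac r\alpha\E\Lambda^2
\le(\alpha+r)(1+\eta+16r\eta^2)=:B.
\]
The hypothesis reads $0<c<c_*$, where $c_*=2/B-2/(\alpha+1)$. By the
arithmetic--geometric mean inequality, $\sum_iS_i\ge pV$. Hence
\eqref{eq:vardiff} is at most $pc(c-c_*)\E V^2<0$.

\medskip\noindent\textbf{Part (b).}
If $c\le0$, take $Y=0$, so that $\rho_i=\alpha+r<\alpha+1$. If $c>0$, take
$Y_{ij}\sim\mathcal N(0,2\varepsilon^2)$. Then $S_i$ is Gamma with shape
$\alpha$ and scale $(1+\eta)\beta_i$, so
$\rho_i=(\alpha+r)(1+\eta)\ge\alpha+1$. In both cases every term on the right
of \eqref{eq:vardiff} is nonnegative.
\end{proof}

\end{document}
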